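# Gaussian Tail Exponents at the Efficiency Bound in Partially Linear Single-Index Models for Repeated Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ma, Liang and Tsai (2014) gave a central limit theorem for the coefficients of a partially linear single-index model with repeated measurements. We extend the normal approximation, on the logarithmic scale and with the efficient variance, to error probabilities that are almost exponentially small in the number $n$ of subjects. We assume a fixed number of visits, bounded covariates with one continuous index coordinate, identifiability, nonsingular information, and a link with a Hölder derivative. Given the covariates, the errors need only be centred, uniformly nondegenerate and uniformly square integrable. For any prescribed $b_n\to0$, we construct one efficient estimator for which, at every such law, an error of more than $x$ standard errors has probability $\exp\{-(1+o(1))x^2/2\}$ whenever $x\to\infty$ and $x\le b_n\sqrt n$. The exponent is locally minimax. The sequence $b_n$ may vanish arbitrarily slowly, but no consistent estimator covers all $x=o(\sqrt n)$ at every law.

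KEY WORDS: Heavy tails, longitudinal data, median of means, moderate deviations, profile principle, semiparametric efficiency

Short Title: Gaussian tail exponents in PLSiM

## 1 Introduction

Partially linear single-index models (PLSiM; Carroll et al., 1997) combine a linear term with an unknown function of one linear combination of covariates. For repeated measurements, Ma, Liang and Tsai (2014, Theorem 1) obtained root-$n$ consistency and asymptotic normality of a profile quadratic inference function (QIF) estimator. They assumed three derivatives of the link, an index density bounded away from zero, and smooth conditional means of the covariates. Lai et al. (2013) studied a kernel QIF, Chen et al. (2015) covered sparse and dense designs, and Cai and Wang (2019) attained the semiparametric efficiency bound. For independent observations, see Ma and Zhu (2013) and Kuchibhotla and Patra (2020).

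These theorems concern a fixed confidence level. They say nothing about an error probability such as $n^{-10}$ or $\exp(-\sqrt n)$, and there the normal approximation can fail badly. With Student errors, the estimator of Ma, Liang and Tsai can miss by a fixed amount with polynomially small probability (Remark 1).

Small error probabilities are well understood in simpler problems. For the mean of a variable with finite variance, Catoni (2012) and Lee and Valiant (2021) attained the Gaussian constant at a prescribed confidence level; see also Minsker (2024). Devroye et al. (2016) treated many levels at once, and Gupta et al. (2023) treated a centre of symmetry. Hsu and Sabato (2016) gave bounds for linear regression up to constant factors. Moderate deviation principles are known for parametric moment estimators under exponential moments (Otsu, 2011) and for Hadamard differentiable functionals (Gao and Zhao, 2011). Lower bounds go back to Bahadur (1960); see also Puhalskii and Spokoiny (1998) and Ermakov (2004). We know of no estimator that attains these bounds in a single-index model with unknown link.

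We construct such an estimator under Conditions (C1)–(C4) of Appendix A.1. They require bounded covariates with one continuous index coordinate, a link slightly smoother than $C^1$, conditionally centred, nondegenerate and uniformly square integrable errors, and an identifiable parameter with nonsingular information. The within-subject covariance may be an unknown, merely measurable function of the covariates. The estimator is efficient, and it has the corresponding Gaussian tail exponent throughout any range $x\le b_n\sqrt n$ with $b_n\to0$ chosen in advance. We also show that neither the exponent nor the restriction on the range can be improved.

The construction has two parts. (i) We build an efficient estimator and an estimate of its influence function. This part uses familiar tools: Le Cam's discretized one-step method with sample splitting (Schick, 1986; Klaassen, 1987), nonparametric weights (Robinson, 1987; Ai and Chen, 2003), and undersmoothing (Donald and Newey, 1994). (ii) We compute this estimator on blocks, take medians (Nemirovsky and Yudin, 1983), and compare block sizes in the manner of Lepski (1990) and Devroye et al. (2016).

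A plain median of block estimators loses efficiency, and the guarantees of Minsker (2019) for combining blocks depend on a rate of normal approximation. Our conditions supply no such rate. We therefore correct the block estimators so that all of them share the linear term of the full sample. The median then acts only on remainders, and convergence in probability of those remainders is enough.

Section 2 describes the model, the estimator and its limit theory. Section 3 gives the two optimality results, and Section 4 is a short discussion. Conditions and proofs are in the Appendix.

## 2 Models and Estimation Methods

### 2.1 Models

We observe $n$ independent subjects $O_i=(V_i,Y_i)$ with common law $P$, each measured a fixed number $m$ of times. Here $Y_i\in R^m$ and $V_i=(\boldsymbol X_i,\boldsymbol Z_i)$, where $\boldsymbol X_i$ is $m\times d_1$ and $\boldsymbol Z_i$ is $m\times d_2$, with rows $X_{ij}^T$ and $Z_{ij}^T$. We drop $i$ for a generic subject, apply scalar functions to vectors entrywise, and write $|\cdot|$ for the Euclidean or Frobenius norm.

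Let $\beta=((1-|\beta^{(1)}|^2)^{1/2},\beta^{(1)T})^T$. The free parameter $\theta=(\beta^{(1)T},\alpha^T)^T$ has dimension $d=d_1-1+d_2\ge1$. It ranges over a known compact set $\Theta$ on which $|\beta^{(1)}|<1$. With $\mu_{\theta,f}=f(\boldsymbol X\beta)+\boldsymbol Z\alpha$, the model is
$$Y=\mu+e,\qquad \mu=\mu_{\theta^0,g},\qquad E(e\mid V)=0,\qquad E(ee^T\mid V)=\Sigma(V).\tag{2.1}$$

Put $U=\boldsymbol X\beta^0$, and let $\boldsymbol J=\partial\beta/\partial\beta^{(1)T}$ at $\beta^0$. Let $D$ be the $m\times d$ matrix with rows $(g'(U_j)X_j^T\boldsymbol J,\;Z_j^T)$. For $h:R\to R^d$, let $h(U)$ have rows $h(U_j)^T$, and let $h^*$ minimize
$$E\operatorname{tr}\big[\{D-h(U)\}^T\Sigma^{-1}\{D-h(U)\}\big].$$
Define
$$D^*=D-h^*(U),\qquad A=\Sigma^{-1}D^*,\qquad \mathcal I=E(D^{*T}\Sigma^{-1}D^*),\qquad \psi=\mathcal I^{-1}A^Te.$$
Then $E\psi=0$, and $E\psi\psi^T=\mathcal I^{-1}$ is the usual efficiency bound (compare Chamberlain, 1992; Cai and Wang, 2019). For $a\ne0$ in $R^d$, put $\sigma_a^2=a^T\mathcal I^{-1}a$.

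### 2.2 Estimation method

Let $[y]_t$ be the projection of a vector $y$ onto the ball of radius $t$ about zero. For differentiable $f$ on $R$, let
$$\|f\|_*=\sup|f|+\sup|f'|+\sup_{u\ne v}|f'(u)-f'(v)|\log(2+|u-v|^{-1}).$$
Minimizers are chosen measurably, and any undefined quantity is given a fixed default value.

**Step 1.** Set aside three *training* groups of $r=\lfloor\sqrt n\rfloor$ subjects each. On the first group, let $(\tilde\theta,\tilde g)$ minimize
$$r^{-1}\sum_i|Y_i-\mu_{\theta,f}(V_i)|^2+r^{-1/4}\|f\|_*^2.$$
Put $\tilde\mu=\mu_{\tilde\theta,\tilde g}$ and $\tilde e=Y-\tilde\mu$. Let $\hat D$ be $D$ evaluated at $(\tilde\theta,\tilde g)$.

Partition the space of $V$ into cubes of side $1/\log r$. On a cube containing at least $\sqrt r$ subjects of the second group, let $\hat W$ be the inverse of their average of $[\tilde e_i]_{\log r}[\tilde e_i]_{\log r}^T$. Elsewhere let $\hat W$ be the identity.

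On the third group, minimize the trace of the average of
$$\{\hat D-h(\boldsymbol X\tilde\beta)\}^T\hat W\{\hat D-h(\boldsymbol X\tilde\beta)\}$$
over $h$ whose coordinates have $\|\cdot\|_*\le\log r$. Call the minimizer $\hat h$ and the resulting average matrix $\hat{\mathcal I}$. Set
$$\hat A=\hat W\{\hat D-\hat h(\boldsymbol X\tilde\beta)\},\qquad \hat\psi=\hat{\mathcal I}^{-1}\hat A^T(Y-\tilde\mu).$$

**Step 2.** Call the other $n-3r$ subjects *working* subjects, and write $\langle F,G\rangle_n$ for their average of $F_i^TG_i$. Group their measurements into cells by the value of $\lfloor\sqrt n\,\beta^TX_{ij}\rfloor$. Let $\Pi_{n,\beta}$ replace each row of an array by its cell mean, and define
$$S(\theta;F)=\langle F-\Pi_{n,\beta}F,\;Y-\mu_{\theta,\tilde g}\rangle_n.$$
Let $\bar\theta$ minimize $|S(\theta;\hat D)|$ over the points of $\Theta\cap n^{-1/2}\mathbb Z^d$ within $1/\log n$ of $\tilde\theta$. Put
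$$T=\bar\theta+\hat{\mathcal I}^{-1}S(\bar\theta;\hat A).$$

**Step 3.** Fix a positive sequence $b_n\to0$. Let $\epsilon_k=2^k/\sqrt n$, and let $k_n$ be the least $k\ge0$ with $\epsilon_k\ge b_n$. For each $k\le k_n$, form $4^k$ disjoint blocks of $\lfloor n/4^k\rfloor$ subjects. Apply Steps 1 and 2 within block $v$, with the block size in place of $n$, to obtain $T_{kv}$, $\hat\psi_{kv}$ and $\hat{\mathcal I}_{kv}$.

Let $I_{kv}$ be the working subjects of that block, and let $I_k=\bigcup_vI_{kv}$. With $\phi_{kv}=[\hat\psi_{kv}]_{1/\epsilon_k}$, define
$$R_{kv}=T_{kv}-\frac1{|I_{kv}|}\sum_{i\in I_{kv}}\phi_{kv}(O_i)+\frac1{|I_k|}\sum_{i\in I_k}\phi_{kv}(O_i).\tag{2.2}$$
Let $R_k$ be the coordinatewise median of the $R_{kv}$, so that $R_0=T$. The estimator is
$$\hat\theta=R_{k_n}+\sum_{k=0}^{k_n-1}[R_k-R_{k+1}]_{\epsilon_k}.\tag{2.3}$$
It uses no constant that depends on $P$ and no confidence level.

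**Theorem 1.** *Under Conditions (C1)–(C4) in Appendix A.1, for any $b_n\to0$, the following hold.*

*(i) $\sqrt n(\hat\theta-\theta^0)=n^{-1/2}\sum_{i=1}^n\psi(O_i)+o_p(1)\to N(0,\mathcal I^{-1})$ in distribution.*

*(ii) If $x_n\to\infty$ and $x_n\le b_n\sqrt n$, then $\zeta_n=\sqrt n(\hat\theta-\theta^0)/x_n$ satisfies, for every Borel set $B\subset R^d$,*
$$-\inf_{u\in B^\circ}\frac{u^T\mathcal Iu}2\le\liminf_n\frac{\log P(\zeta_n\in B)}{x_n^2}\le\limsup_n\frac{\log P(\zeta_n\in B)}{x_n^2}\le-\inf_{u\in\bar B}\frac{u^T\mathcal Iu}2.\tag{2.4}$$

*(iii) Part (ii) remains true if the records of at most $s_n=o(x_n^2)$ subjects are replaced by arbitrary values, which may depend on the whole sample.*

For inference, let $\hat\Gamma$ be the entrywise median of the matrices $\hat{\mathcal I}_{k_nv}^{-1}$, and put $\hat\sigma_a=|a^T\hat\Gamma a|^{1/2}$. Let $N$ be standard normal.

**Theorem 2.** *Under Conditions (C1)–(C4), for any $b_n\to0$ and $a\ne0$,*
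$$\sup_{0\le x\le b_n\sqrt n}\frac{\big|\log P\{\sqrt n|a^T(\hat\theta-\theta^0)|>x\hat\sigma_a\}-\log P(|N|>x)\big|}{1+x^2}\to0.$$

**Remark 1.** Take $d_1=d_2=1$, independent Student errors with $q>2$ degrees of freedom, and the identity as the only basis matrix. The estimator of Ma, Liang and Tsai is then spline least squares. It has the form $\hat\alpha=\sum c_{ij}Y_{ij}$, where the $c_{ij}$ depend only on the covariates and $\sum c_{ij}Z_{ij}=1$. With bounded covariates, some $|c_{ij}|$ is at least $1/(Cn)$. Conditioning on all other errors and using symmetry gives
$$P(|\hat\alpha-\alpha^0|>1)\ge P(e_{11}>Cn)\ge cn^{-q}.$$
So (2.4) fails for that estimator whenever $\log n=o(x_n^2)$ and $x_n\le\sqrt n$.

**Remark 2.** The analysis of Step 3 uses only Proposition A.1. Hence Theorem 1 carries over to any asymptotically linear estimator, with a finite nonsingular limiting covariance, whose influence function can be estimated consistently in $L^2(P)$ from a vanishing fraction of an i.i.d. sample.

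## 3 Optimality of the Exponent and the Range

Let $\mathcal P$ be the set of laws satisfying (2.1) and (C1)–(C4), and write $\theta(Q)$ for the parameter of $Q\in\mathcal P$. Let $\mathcal N(t)$ consist of those $Q\in\mathcal P$ with $Q\ll P$ whose conditional mean is $\mu_{\theta(Q),f}$ for some $f$, where
$$E_P(dQ/dP-1)^2\le t^2,\qquad |\theta(Q)-\theta^0|+\|f-g\|_*\le t.$$
For an estimator $\check\theta$, define
$$\rho_n(\check\theta,M)=x_n^{-2}\log\sup_{Q\in\mathcal N(Mx_n/\sqrt n)}Q\big[\sqrt n\,|a^T\{\check\theta-\theta(Q)\}|>x_n\sigma_a\big].$$

**Theorem 3.** *Let $P\in\mathcal P$, $a\ne0$, $b_n\to0$, $x_n\to\infty$ and $x_n\le b_n\sqrt n$. Then*

*(i) $\rho_n(\hat\theta,M)\to-1/2$ for every $M>0$;*

*(ii) $\lim_{M\to\infty}\liminf_n\inf_{\check\theta}\rho_n(\check\theta,M)=-1/2$, where the infimum is over all estimators, including those that depend on $P$, $a$ and $x_n$.*

The next result shows that a sequence such as $b_n$ has to be chosen in advance.

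**Theorem 4.** *Let $P\in\mathcal P$ have errors $e_{ij}$ that are i.i.d., symmetric and independent of the covariates, with $t^{-1}\log P(e_{11}>t)\to0$ as $t\to\infty$. If $\check\theta$ is consistent at every law in $\mathcal P$, then there is a sequence $x_n\to\infty$ with $x_n=o(\sqrt n)$ such that*
$$x_n^{-2}\log P(\sqrt n|\check\theta-\theta^0|>x_n)\to0.$$

Student errors with more than two degrees of freedom satisfy this assumption.

## 4 Discussion

Under Conditions (C1)–(C4), the efficiency bound governs the tails of a single estimator far beyond the range of the central limit theorem. The conclusions are asymptotic at a fixed law and on shrinking neighbourhoods of it. Unlike the finite-sample bounds available for a mean, they give no rate of convergence, and they compare logarithms of probabilities. The estimator is a theoretical construction, and we have not studied its computation or its small-sample behaviour. We do not know whether a known upper bound on $\Sigma$, which excludes the alternatives used in Theorem 4, would allow one estimator to cover all $x=o(\sqrt n)$.

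## Appendix

For functions of one subject, put $\langle F,G\rangle=E(F^TG)$, $\|F\|^2=E|F|^2$ and $\|F\|_W^2=E\operatorname{tr}(F^TWF)$. Estimated functions are held fixed in these expectations. The empirical norm over the working subjects is $\|\cdot\|_n$. Constants $c$ and $C$ may depend on $P$.

Let $\mathcal H_\beta$ be the closed space of square integrable vectors $f(\boldsymbol X\beta)$, and let $\Pi_\beta$ be the orthogonal projection onto it, applied columnwise. If $\iota$ is an independent uniform element of $\{1,\dots,m\}$, then
$$\Pi_\beta F=f(\boldsymbol X\beta),\qquad f(u)=E(F_\iota\mid\beta^TX_\iota=u).$$
Put $\tilde D=D-\Pi_{\beta^0}D$ and $\Omega=\langle\tilde D,\tilde D\rangle$. The definition of $h^*$ gives
$$\Pi_{\beta^0}A=0,\qquad\langle A,D\rangle=\mathcal I.\tag{A.1}$$

We use two standard results.

(F1) If a class of functions has a square integrable envelope and $L^2$ bracketing entropy at most $C/\delta$ at each scale $\delta$, then its averages over $r$ i.i.d. observations have expected maximal deviation at most $C'r^{-1/2}$. Here $C'$ depends only on $C$ and the norm of the envelope (van der Vaart, 1998, Corollary 19.35). Uniformly bounded, uniformly Lipschitz functions on a compact interval have entropy $O(1/\delta)$ in the supremum norm.

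(F2) Let $x_n\to\infty$. Suppose that $x_n^{-2}\log E\exp(x_n^2\lambda^T\zeta_n')\to\lambda^T\mathcal I^{-1}\lambda/2$ for every $\lambda\in R^d$, and that $x_n^{-2}\log P(|\zeta_n-\zeta_n'|>\eta)\to-\infty$ for every $\eta>0$. Then $\zeta_n$ satisfies (2.4) (Dembo and Zeitouni, 1998, Theorems 2.3.6 and 4.2.13).

### A.1 Four Conditions

(C1) $V$ is bounded. For each $j$, the first coordinate of $X_j$ has a Lebesgue density given its other coordinates.

(C2) $\|g\|_*<\infty$.

(C3) The eigenvalues of $\Sigma(V)$ are bounded away from zero, and
$$\lim_{t\to\infty}\operatorname{ess\,sup}E\{|e|^21(|e|>t)\mid V\}=0.$$

(C4) $\theta^0$ is interior to $\Theta$, and $\Omega$ is positive definite. If $\theta\in\Theta$, $f$ is measurable and $\mu_{\theta,f}=\mu$ almost surely, then $\theta=\theta^0$.

Condition (C2) holds, after modifying $g$ outside a compact interval, if $g'$ is locally Hölder of any positive order. Condition (C3) holds if $e$ is independent of $V$ with a finite nonsingular covariance. It places the eigenvalues of $\Sigma$ in some interval $[1/\kappa,\kappa]$, so that $\mathcal I\succeq\Omega/\kappa$. Condition (C4) holds, for example, if for some $j$ the vector $X_j$ has a positive density on an open convex set where $g(\beta^{0T}x)$ is not constant, and $E\operatorname{Var}(Z_j\mid X_j)$ is positive definite.

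Compared with Ma, Liang and Tsai (2014), we need no second or third derivative of $g$, no bound or smoothness for the index density, and no smoothness of conditional means. We add (C1) and global identifiability, which they do not list; for consistency they refer to Ichimura (1993). The restriction $E(e\mid V)=0$ is the one used in the proof of their Lemma A.6.

### A.2 Six Lemmas

Conditions (C1)–(C4) are assumed throughout.

**Lemma A.1.** *If $\|F\|<\infty$, $\beta_1>0$ and $\Pi_\beta F=0$, then $\|\Pi_{\beta'}F\|\to0$ as $\beta'\to\beta$.*

*Proof.* It suffices to treat one column. Let $\Lambda$ be the law of the last $d_1-1$ coordinates of $X_\iota$. By (C1), the signed measure $B\mapsto E\{F_\iota1(X_\iota\in B)\}$ has an integrable density $q(x_1,z)$ with respect to $dx_1\,\Lambda(dz)$. Its image under $x\mapsto\beta^Tx$ has density
$$u\mapsto\int\beta_1^{-1}q\{(u-\beta^{(1)T}z)/\beta_1,\;z\}\,\Lambda(dz).$$
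Affine changes of variable act continuously on $L^1(R)$. By dominated convergence, this density is therefore $L^1$-continuous in $\beta$. Its $L^1$ norm is $E|E(F_\iota\mid\beta^TX_\iota)|$, so $E(F_\iota\mid\beta'^TX_\iota)\to0$ in $L^1$. The squares of these conditional expectations are uniformly integrable, which gives convergence in $L^2$. □

**Lemma A.2.** *There are $c,\delta_0>0$ such that, if $|\theta-\theta^0|+\|f-g\|_*\le\delta_0$, then*
$$\|\mu_{\theta,f}-\mu_{\theta',h}\|\ge c|\theta-\theta'|$$
*for all $\theta'\in\Theta$ and measurable $h$. Moreover, (C4) holds at $(\theta,f)$.*

*Proof.* If the inequality fails, there are $(\theta_l,f_l)\to(\theta^0,g)$ and $(\theta_l',h_l)$ with $t_l=|\theta_l-\theta_l'|>0$ and $\|\mu_{\theta_l,f_l}-\mu_{\theta_l',h_l}\|=o(t_l)$. Pass to a subsequence with $\theta_l'\to\theta'$. Then $h_l(\boldsymbol X\beta_l')\to G=\mu-\boldsymbol Z\alpha'$ in $L^2$. For $F=G-\Pi_{\beta'}G$, Lemma A.1 gives
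$$\|F\|^2=\langle F,G\rangle=\lim_l\langle\Pi_{\beta_l'}F,h_l(\boldsymbol X\beta_l')\rangle=0.$$
Thus $\theta'=\theta^0$ by (C4). A Taylor expansion now yields
$$(f_l-h_l)(\boldsymbol X\beta_l')+D(\theta_l-\theta_l')=o(t_l)\quad\text{in }L^2.$$
The first term has norm $O(t_l)$. Taking inner products with $\tilde D$ and using Lemma A.1 gives $\Omega(\theta_l-\theta_l')=o(t_l)$, a contradiction.

Identifiability at $(\theta,f)$ follows from the inequality, and $\theta$ is interior if $\delta_0$ is small. Suppose that $\Omega$ were singular at $(\theta,f)$. Then the derivative of $\mu_{\theta,f}$ in some unit direction $u$ would lie in $\mathcal H_\beta$. It would be within $c/2$ of $h(\boldsymbol X\beta)$ for a smooth compactly supported $h$. Hence $\|\mu_{\theta+tu,f-th}-\mu_{\theta,f}\|\le\{c/2+o(1)\}t$ as $t\downarrow0$, contrary to the inequality. □

**Lemma A.3.** *Let $\mathcal U$ be the support of $U_\iota$. In Step 1:*

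*(i) $|\tilde\theta-\theta^0|=O_p(r^{-1/8})$, and $|\tilde g-g|+|\tilde g'-g'|=o_p(1)$ uniformly within distance $o(1)$ of $\mathcal U$. Hence $\tilde\mu\to\mu$ and $\hat D\to D$ in probability, uniformly on the support of $V$.*

*(ii) $\|\hat A-A\|$, $|\hat{\mathcal I}-\mathcal I|$ and $\|\hat\psi-\psi\|$ are $o_p(1)$.*

*Proof.* (i) The functions $F=(\mu_{\theta,f}-\mu)/(1+\|f\|_*)$ are uniformly bounded and have supremum-norm entropy $O(1/\delta)$. Apply (F1) to $|F|^2$ and $e^TF$, and compare the criterion at $(\tilde\theta,\tilde g)$ with its value at $(\theta^0,g)$. This gives
$$\|\tilde\mu-\mu\|^2+r^{-1/4}\|\tilde g\|_*^2\le r^{-1/4}\|g\|_*^2+O_p(r^{-1/2})(1+\|\tilde g\|_*)^2.$$
Thus $\|\tilde g\|_*\le\|g\|_*+o_p(1)$ and $\|\tilde\mu-\mu\|=O_p(r^{-1/8})$. Lemma A.2 gives the rate of $\tilde\theta$, and then $\|(\tilde g-g)(U)\|=o_p(1)$.

By the Arzelà–Ascoli theorem, a ball of $\|\cdot\|_*$ is compact in $C^1$ of any compact interval. A $C^1$ function that equals $g$ almost surely at $U_\iota$ equals $g$ on $\mathcal U$. Its derivative also equals $g'$ there, because $U_\iota$ has a density and so $\mathcal U$ has no isolated points. This proves uniform convergence on $\mathcal U$. Equicontinuity extends it to shrinking neighbourhoods.

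(ii) The support of $V$ meets $O(\log^Cr)$ cubes. Those with fewer than $\sqrt r$ subjects of the second group therefore have total probability $o_p(1)$. Condition on the first group and on the cube labels of the second. By Hoeffding's inequality, the averages on the other cubes are uniformly within $o_p(1)$ of their expectations. Since
$$|[\tilde e]_t-e|\le|\tilde\mu-\mu|+|e|1(|e|>t),$$
part (i) and (C3) show that these expectations are uniformly within $o_p(1)$ of $E(\Sigma\mid\text{cube})$.

The latter converges to $\Sigma$ in $L^1(P)$: this holds for continuous functions, which are dense, and conditional expectation is a contraction. Hence, with probability tending to one, all eigenvalues of $\hat W$ lie in $[1/(2\kappa),2\kappa]$. By dominated convergence, $\|\hat WD^*-A\|=o_p(1)$.

Now condition on the first two groups. By (F1), the average matrices in the definition of $\hat h$ are uniformly within $O_p(r^{-1/2}\log^2r)$ of their expectations. Put $G=\hat D-\hat h(\boldsymbol X\tilde\beta)-D^*$. Comparison with fixed smooth functions arbitrarily close to $h^*$ in $L^2$ gives
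$$\|D^*+G\|_{\hat W}^2\le\|D^*\|_{\hat W}^2+o_p(1).\tag{A.2}$$
In particular, $\|G\|$ and $\|\hat h(\boldsymbol X\tilde\beta)\|$ are $O_p(1)$. By (A.1) and Lemma A.1,
$$\langle\hat WD^*,G\rangle=\langle A,\hat D-D\rangle-\langle\Pi_{\tilde\beta}A,\hat h(\boldsymbol X\tilde\beta)\rangle+o_p(1)=o_p(1).$$
Expanding (A.2) yields $\|G\|=o_p(1)$, which proves the claims for $\hat A$ and $\hat{\mathcal I}$. The claim for $\hat\psi$ follows because $\Sigma$ is bounded and $\tilde\mu\to\mu$ uniformly. □

Let $\Theta_n$ be the set of points of $n^{-1/2}\mathbb Z^d$ within $2/\log n$ of $\theta^0$.

**Lemma A.4.** *For every square integrable $F=F(V)$,*
$$\max_{\theta\in\Theta_n}\|\Pi_{n,\beta}F-\Pi_{\beta^0}F\|_n=o_p(1).$$

*Proof.* The two projections are contractions for $\|\cdot\|_n$ and $\|\cdot\|$, respectively. By the law of large numbers, it suffices to treat a family with dense linear span.

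First take $F=f(U)$ with $f$ Lipschitz. It is uniformly within $O(1/\log n)$ of an array that is constant on cells, so the claim holds.

Next take a bounded column $F$ with $\Pi_{\beta^0}F=0$. Such columns are dense in the orthogonal complement of $\mathcal H_{\beta^0}$, by truncation and recentring. The cell means of $F$ are bounded, so
$$\|\Pi_{n,\beta}F\|_n^2=\langle F,\Pi_{n,\beta}F\rangle_n\le C\max_s\langle F,s(\boldsymbol X\beta)\rangle_n,$$
where $s$ ranges over the $2^{O(\sqrt n)}$ functions equal to $\pm1$ on each cell interval. There are $O(n^{d/2})$ points in $\Theta_n$. Hoeffding's inequality and a union bound allow us to replace $\langle\cdot,\cdot\rangle_n$ by $\langle\cdot,\cdot\rangle$ at a uniform cost $O_p(n^{-1/4})$. Finally, $|\langle F,s(\boldsymbol X\beta)\rangle|\le\sqrt m\|\Pi_\beta F\|$, which tends to zero uniformly by Lemma A.1. □

**Proposition A.1.** *The estimator of Step 2 satisfies*
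$$T=\theta^0+\mathcal I^{-1}\langle A,e\rangle_n+o_p(n^{-1/2}).$$
*The estimates $\hat\psi$ and $\hat{\mathcal I}$ depend only on the training subjects and are consistent in the sense of Lemma A.3(ii).*

*Proof.* Only the expansion remains to be shown. Let $(\hat F,F)$ be $(\hat D,D)$ or $(\hat A,A)$, and put $\hat F_\beta=\hat F-\Pi_{n,\beta}\hat F$. Markov's inequality, given the training data, yields $\|\hat F-F\|_n=o_p(1)$. By Lemma A.4,
$$\max_{\Theta_n}\|\hat F_\beta-(F-\Pi_{\beta^0}F)\|_n=o_p(1).\tag{A.3}$$
Uniformly on $\Theta_n$,
$$Y-\mu_{\theta,\tilde g}=e-D(\theta-\theta^0)+(g-\tilde g)(\boldsymbol X\beta)+o(|\theta-\theta^0|).$$
By Lemma A.3(i), $g-\tilde g$ oscillates by $o_p(n^{-1/2})$ uniformly over occupied cells. The array $\hat F_\beta$ sums to zero on each cell. Therefore, uniformly on $\Theta_n$,
$$S(\theta;\hat F)=\langle\hat F_\beta,e\rangle_n-H_F(\theta-\theta^0)+o_p(n^{-1/2}+|\theta-\theta^0|),\tag{A.4}$$
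where $H_D=\Omega$ and, by (A.1), $H_A=\mathcal I$.

Condition on the training data and all covariates, on the event that $\hat D$ is bounded by $C$. Put $w_\theta=(1+\sqrt n|\theta-\theta^0|)^{1/2}$ and $q=2d+2$. Symmetrize the sum over subjects with random signs, bound the maximum by the $\ell^q$ norm, and apply Khintchine's inequality given the errors. This yields
$$E\max_{\Theta_n}\frac{\sqrt n|\langle\hat D_\beta,e\rangle_n|}{w_\theta}\le C\,E\|e\|_n\Big(\sum_{\Theta_n}w_\theta^{-q}\Big)^{1/q}\le C,$$
because $(1+|z|)^{-d-1}$ is uniformly summable over translates of $\mathbb Z^d$.

With probability tending to one, the search set of Step 2 lies in $\Theta_n$ and contains a grid point nearest to $\theta^0$. At that point $S(\theta;\hat D)=O_p(n^{-1/2})$. Hence $t=\sqrt n|\bar\theta-\theta^0|$ satisfies $ct\le O_p(1)(1+t)^{1/2}+o_p(t)$, and so $t=O_p(1)$.

Only boundedly many grid points lie within $C/\sqrt n$ of $\theta^0$. At each of them, (A.3) and the conditional Chebyshev inequality give $\langle\hat A_\beta-A,e\rangle_n=o_p(n^{-1/2})$. The same therefore holds at $\bar\theta$. Substituting (A.4) into the definition of $T$ completes the proof. □

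**Lemma A.5.** *For all $C,\gamma,K>0$ there is $\omega>0$ with the following property. If $n\epsilon^2\ge1$ and $\xi_1,\dots,\xi_n\in R^d$ are independent and centred, with $|\xi_i|\le C/\epsilon$ and $n^{-1}\sum E|\xi_i|^2\le\omega$, then*
$$P\Big(\Big|n^{-1}\sum\xi_i\Big|>\gamma\epsilon\Big)\le\exp(-Kn\epsilon^2).$$

*Proof.* Use $\exp(y)\le1+y+y^2\exp|y|$. For each coordinate $l$ and each $s>0$,
$$\log E\exp\Big(\pm s\epsilon\sum_i\xi_{il}\Big)\le n\epsilon^2\omega s^2\exp(sC).$$
Choose $s$ with $s\gamma/\sqrt d=K+1+\log(2d)$, and set $\omega=s^{-2}\exp(-sC)$. Apply Markov's inequality to each of the $2d$ signed coordinates. □

Define
$$\xi^\epsilon=[\psi]_{1/\epsilon}-E[\psi]_{1/\epsilon},\qquad L(\epsilon)=n^{-1}\sum_{i=1}^n\xi^\epsilon(O_i).$$
As $\epsilon\to0$, we have $\xi^\epsilon\to\psi$ in $L^2$. Also $\epsilon_{k_n}\to0$ and $n\epsilon_k^2=4^k$. So Lemma A.5 shows that, for fixed $C,\gamma,K$ and all large $n$,
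$$P\{|L(\epsilon_k)-L(\epsilon')|>\gamma\epsilon_k\}\le\exp(-K4^k)\tag{A.5}$$
whenever $k\le k_n$ and $\epsilon_k\le\epsilon'\le C\epsilon_k$.

**Lemma A.6.** *For all $\gamma,K>0$ there is $\delta>0$ such that, for all large $n$ and all $k\le k_n$, the following holds outside an event of probability at most $\exp(-K4^k)$:*
$$|R_k-\theta^0-L(\epsilon_k)|\le\gamma\epsilon_k,$$
*even if $R_k$ is computed after changing any $\delta4^k$ or fewer subjects. Here $L$ is computed from the unchanged data.*

*Proof.* Uniformly in $k\le k_n$, the block size tends to infinity, $|I_{kv}|\epsilon_k^2\to1$, and $|I_k|/n\to1$. Take $\delta<\min\{1/4,\gamma/(6\sqrt d)\}$ and $K'=K+3$. Let $\omega$ be given by Lemma A.5 for $(8,\delta,K')$.

Write $\operatorname{av}_I$ for the average over $I$. Put $\phi_{kv}^c=\phi_{kv}-E\phi_{kv}$, with the training data held fixed in the expectation. Call block $v$ *good* if
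$$\|\hat\psi_{kv}-\psi\|^2\le\omega/2\quad\text{and}\quad|T_{kv}-\theta^0-\operatorname{av}_{I_{kv}}\phi^c_{kv}|\le\delta\epsilon_k.\tag{A.6}$$
Given the training data, $\operatorname{av}_{I_{kv}}(\phi^c_{kv}-\psi)$ has second moment at most $\|\phi_{kv}-\psi\|^2/|I_{kv}|=o_p(\epsilon_k^2)$. By Proposition A.1, a block therefore fails to be good with probability at most $p_n$, where $p_n\to0$ does not depend on $k$. The blocks are independent. The probability that a quarter or more of them fail is at most $(2p_n^{1/4})^{4^k}$, which is at most $\exp(-K'4^k)$ for large $n$.

Condition on the training data of all blocks at level $k$, and take a block satisfying the first inequality in (A.6). Projection onto a ball is a contraction, so $\|\phi^c_{kv}-\xi^{\epsilon_k}\|^2\le\omega/2$. Lemma A.5, applied to the summands $(n/|I_k|)1(i\in I_k)(\phi^c_{kv}-\xi^{\epsilon_k})(O_i)$, gives
$$|\operatorname{av}_{I_k}(\phi_{kv}^c-\xi^{\epsilon_k})|\le\delta\epsilon_k\tag{A.7}$$
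except with probability $\exp(-K'4^k)$.

The deterministic weights $(n/|I_k|)1(i\in I_k)-1$ are bounded by one for large $n$, and their mean square tends to zero. Another application of Lemma A.5 gives
$$|\operatorname{av}_{I_k}\xi^{\epsilon_k}-L(\epsilon_k)|\le\delta\epsilon_k\tag{A.8}$$
with the same exceptional probability.

The total exceptional probability is at most $(4^k+2)\exp(-K'4^k)\le\exp(-K4^k)$. Outside it, (2.2) and (A.6)–(A.8) show that more than three quarters of the $R_{kv}$ lie within $3\delta\epsilon_k$ of $\theta^0+L(\epsilon_k)$.

Now change at most $\delta4^k$ subjects. More than half of the blocks are both good and untouched. For these, only the last term of (2.2) changes, by at most $2\delta4^k/(\epsilon_k|I_k|)\le3\delta\epsilon_k$. Hence the coordinatewise median lies within $6\sqrt d\,\delta\epsilon_k\le\gamma\epsilon_k$ of $\theta^0+L(\epsilon_k)$. □

### A.3 Proof of Theorem 1

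Fix $K\ge1$ and $0\le k^*\le k_n$. Apply Lemma A.6 and (A.5), with $\gamma=1/4$ and $\epsilon'=\epsilon_{k+1}$, at every level $k\ge k^*$. For large $n$, outside an event of probability at most $4\exp(-K4^{k^*})$,
$$|R_k-R_{k+1}|\le\tfrac14\epsilon_k+\tfrac14\epsilon_{k+1}+\tfrac14\epsilon_k=\epsilon_k\qquad(k^*\le k<k_n).$$
No clipping occurs in (2.3) at these levels, so their terms telescope. Thus
$$|\hat\theta-R_{k^*}|\le\sum_{k<k^*}\epsilon_k\le\epsilon_{k^*},\qquad|R_{k^*}-\theta^0-L(\epsilon_{k^*})|\le\epsilon_{k^*}/4.\tag{A.9}$$

(i) Take $k^*=0$. Since $K$ is arbitrary, $\hat\theta=R_0=T$ with probability tending to one. The averages of $\psi$ over the working subjects and over all subjects differ by a centred term with variance $o(1/n)$. Proposition A.1 and the central limit theorem give the claim.

(ii) Put $\epsilon=x_n/\sqrt n$ and fix $\eta\in(0,1)$. For large $n$ there is $k^*\in[0,k_n)$ with $\eta\epsilon/2<\epsilon_{k^*}\le\eta\epsilon$. Then $4^{k^*}\ge\eta^2x_n^2/4$. Combining (A.9) with (A.5) for $\epsilon'=\epsilon$ gives, for every fixed $K\ge1$ and all large $n$,
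$$P\{|\hat\theta-\theta^0-L(\epsilon)|>2\eta\epsilon\}\le5\exp(-K\eta^2x_n^2/4).\tag{A.10}$$

We have $\xi^\epsilon\to\psi$ pointwise, $|\xi^\epsilon|\le|\psi|+E|\psi|$, and $\epsilon|\xi^\epsilon|\le2$. Dominated convergence yields
$$E\exp(\epsilon\lambda^T\xi^\epsilon)=1+\tfrac12\epsilon^2\lambda^T\mathcal I^{-1}\lambda+o(\epsilon^2).\tag{A.11}$$
Consequently,
$$x_n^{-2}\log E\exp\{x_n^2\lambda^TL(\epsilon)/\epsilon\}=\epsilon^{-2}\log E\exp(\epsilon\lambda^T\xi^\epsilon)\to\tfrac12\lambda^T\mathcal I^{-1}\lambda.$$
Now (A.10) and (F2), with $\zeta_n'=L(\epsilon)/\epsilon$, prove (2.4).

(iii) For fixed $\eta$ and $\delta$, eventually $s_n\le\delta4^k$ at every level $k\ge k^*$. Lemma A.6 thus applies at those levels to the changed data. The contribution of the lower levels to (2.3) is bounded deterministically. So (A.10), and with it (2.4), still holds. □

### A.4 Proof of Theorem 2

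Fix $\gamma>0$. Each of the $4^{k_n}\ge nb_n^2$ independent matrices $\hat{\mathcal I}_{k_nv}^{-1}$ is within $\gamma$ of $\mathcal I^{-1}$, except with probability $p_n\to0$. Hence
$$P(|\hat\Gamma-\mathcal I^{-1}|>d\gamma)\le(2p_n^{1/2})^{4^{k_n}}.\tag{A.12}$$

It suffices to prove the assertion along sequences $x_n\le b_n\sqrt n$ that converge in $[0,\infty]$. If the limit is finite, use Theorem 1(i), (A.12) and Slutsky's theorem.

If $x_n\to\infty$, the right side of (A.12) is eventually below $\exp(-Kx_n^2)$ for every $K$. For each $t>0$, (2.4) gives
$$x_n^{-2}\log P\{\sqrt n|a^T(\hat\theta-\theta^0)|>tx_n\sigma_a\}\to-t^2/2.$$
Let $t$ tend to one from both sides. The studentized probability then has exponent $-1/2$, as does $P(|N|>x_n)$. □

### A.5 Proof of Theorem 3

Put $\epsilon=x_n/\sqrt n$.

(i) Take any sequence $Q=Q_n\in\mathcal N(M\epsilon)$, and put $s=dQ/dP-1$. By the Cauchy–Schwarz inequality, every event $B$ of the sample satisfies
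$$Q(B)\le P(B)^{1/2}(1+M^2\epsilon^2)^{n/2}\le P(B)^{1/2}\exp(M^2x_n^2/2).$$
As $K$ is arbitrary in (A.10), the $Q$-probability of that event also has exponent $-\infty$.

Uniformly on the support of $V$,
$$\mu_{\theta(Q),f}-\mu=D\{\theta(Q)-\theta^0\}+(f-g)(U)+o(\epsilon).$$
This is $O(\epsilon)$, and $\|s\|\le M\epsilon$. By (A.1),
$$E_P(s\psi)=E_Q\psi=\mathcal I^{-1}E_Q\{A^T(\mu_{\theta(Q),f}-\mu)\}=\theta(Q)-\theta^0+o(\epsilon).$$
Also $\{\exp(\epsilon\lambda^T\xi^\epsilon)-1\}/\epsilon\to\lambda^T\psi$ in $L^2(P)$. Together with (A.11), this gives
$$E_Q\exp(\epsilon\lambda^T\xi^\epsilon)=1+\epsilon\lambda^T\{\theta(Q)-\theta^0\}+\tfrac12\epsilon^2\lambda^T\mathcal I^{-1}\lambda+o(\epsilon^2).$$
Apply (F2) under $Q_n$, with $\zeta_n'=\{L(\epsilon)-\theta(Q_n)+\theta^0\}/\epsilon$. It shows that $\{\hat\theta-\theta(Q_n)\}/\epsilon$ satisfies (2.4). Taking $B=\{u:|a^Tu|>\sigma_a\}$ proves (i).

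(ii) By (i), only the lower bound is needed. Fix $\eta>0$ and put $u=\mathcal I^{-1}a/\sigma_a$, so that $a^Tu=\sigma_a$ and $u^T\mathcal Iu=1$. Choose a smooth compactly supported $h$ with $\|Du-h(U)\|^2_{\Sigma^{-1}}<1+\eta$. Then, uniformly as $t\to0$,
$$\Delta_t:=\mu_{\theta^0+tu,\,g-th}-\mu=t\{Du-h(U)\}+o(t).$$
Let $e_\tau=e1(|e|\le\tau)$ and $\Sigma_\tau=E(e_\tau e_\tau^T\mid V)$. By (C3), we may choose $\tau$ with $\Sigma_\tau\succeq\Sigma/(1+\eta)$ almost surely. Define
$$s_t=\Delta_t^T\Sigma_\tau^{-1}\{e_\tau-E(e_\tau\mid V)\},\qquad dQ_t=(1+s_t)\,dP.$$
For small $|t|$,
$$|s_t|\le C|t|,\qquad E(s_t\mid V)=0,\qquad E(es_t\mid V)=\Delta_t,\qquad Es_t^2\le(1+\eta)^2t^2.$$

Thus $Q_t$ has the covariate law of $P$ and conditional mean $\mu+\Delta_t$. Its density lies in $[1/2,2]$, so it satisfies (C3), and it satisfies (C4) by Lemma A.2. For $M$ large enough, both laws with $t=\pm(1+\eta)\epsilon$ eventually belong to $\mathcal N(M\epsilon)$.

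Their values of $a^T\theta$ differ by more than $2\sigma_a\epsilon$. Let $\ell_\pm$ be their sample log-likelihood ratios against $P$. For any estimator, the sum of the two error probabilities is at least
$$E_P\exp\{\min(\ell_+,\ell_-)\}\ge\exp\{E_P\min(\ell_+,\ell_-)\}.$$
Under $P$, each $\ell_\pm$ has mean at least $-\{(1+\eta)^4+o(1)\}x_n^2/2$ and standard deviation $O(x_n)$. So the last expression is at least $\exp[-\{(1+\eta)^4+o(1)\}x_n^2/2]$. Letting $\eta\to0$ completes the proof. □

### A.6 Proof of Theorem 4

We use the change of measure of Bahadur (1960). Fix a small $\delta>0$ and $\theta'$ with $|\theta'-\theta^0|=2\delta\le\delta_0$, where $\delta_0$ is from Lemma A.2. Put $\Delta=\mu_{\theta',g}-\mu$, which is bounded. For large $t$, let
$$p_j(V)=\frac{|\Delta_j(V)|}{E(e_{11}\mid e_{11}>t)}\le\frac Ct\le\frac12.$$

Define $Q$ to have the covariate law of $P$, with the coordinates of $Y-\mu$ independent given $V$. Coordinate $j$ has its original law with probability $1-p_j$. With probability $p_j$, it has the law of $\operatorname{sign}(\Delta_j)e_{11}$ given $e_{11}>t$.

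Then $E_Q(Y\mid V)=\mu_{\theta',g}$, and $dQ/dP$ lies between $2^{-m}$ and $P(e_{11}>t)^{-m}$. Thus (C3) holds, and Lemma A.2 gives $Q\in\mathcal P$. By convexity of the Kullback–Leibler divergence,
$$\mathrm{KL}(Q,P)\le\frac{Cm}t\log\frac1{P(e_{11}>t)}\to0\qquad(t\to\infty).$$

Let $B_n=\{|\check\theta-\theta^0|>\delta\}$. For fixed $t$, consistency at $Q$ gives $Q(B_n)\to1$. The data processing inequality gives
$$n\,\mathrm{KL}(Q,P)\ge Q(B_n)\log\{1/P(B_n)\}-\log2.$$
Letting $n\to\infty$ and then $t\to\infty$ shows that $n^{-1}\log P(B_n)\to0$ for every small fixed $\delta$.

We may therefore choose $\delta_n\to0$ so slowly that $n\delta_n^2\to\infty$ and
$$n^{-1}\log P(|\check\theta-\theta^0|>\delta_n)\ge-\delta_n^3$$
for all large $n$. The sequence $x_n=\delta_n\sqrt n$ has the stated properties. □
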